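# On Damping-Induced Controllability of Mechanical Systems with Non-Abelian Symmetry and a Single Rotor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damping-induced controllability is the ability of one internal rotor, aided by arbitrarily weak viscous friction, to steer a mechanical system between states that momentum conservation would keep apart. Chang and Jeon showed that under Abelian symmetry such friction returns the cyclic variables to their initial values, and they asked what happens under non-Abelian symmetry. We study systems whose inertia and positive definite damping are constant in the body frame, on the product of a compact semisimple Lie group and a vector group. For every inertia, every damping and almost every rotor, we give an algebraic condition that is necessary and sufficient for global controllability on the level sets of the damping-added momenta. If the rotor speed is unrestricted, the transfer time is arbitrarily short. On a simple group there are no such momenta, and the condition holds for every anisotropic inertia. For a spacecraft we classify all rotor arrangements. If all rotors lie along one common principal axis of the inertia and the damping, self-recovery occurs. Otherwise the spacecraft is globally controllable, and arbitrarily slow rotors can bring it asymptotically to rest at any attitude. Two examples treat purely internal friction: a spacecraft with one wheel and a spherical damper, and one with one wheel and a tank full of Navier–Stokes liquid.

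## 1 Introduction

Satellites, free-floating robots and falling animals change their orientation by moving internal parts. What they can achieve is limited by the conservation of momentum [16]. For a rigid spacecraft, Crouch [9] proved that controllability is impossible with fewer than three momentum wheels. Two wheels still suffice for reorientation at zero total angular momentum [14], but a single wheel then turns the spacecraft only about one fixed axis. External torques change the picture. One pair of gas jets is generically enough, because the free motion is recurrent [3, 9]. Gravity gradient [15] and solar radiation pressure [17] have also been used to make spacecraft with wheels controllable.

Viscous friction also breaks momentum conservation, but it vanishes at rest and destroys recurrence, so it seems an unlikely aid to control. For Abelian symmetry it is in fact an obstacle. Ruina [18] demonstrated, and Chang and Jeon [4] proved, that a viscously damped cyclic variable which starts from rest returns to its initial value when the actuators stop. In [5], Chang and Jeon extended this *self-recovery* to several cyclic variables by means of new first integrals, the damping-added momenta. Versions with a surrounding fluid appear in [6, 13]. The paper [5] ends by asking whether self-recovery can occur under non-Abelian symmetry, and names the viscously damped spacecraft with internal rotors as the case to examine.

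This paper answers the question for the spacecraft and finds a different phenomenon in place of self-recovery. We assume that the inertia and the damping are constant in the body frame. Unless all rotors lie along a common principal axis of the two, the spacecraft can be steered from any state to any other (Theorem 2.8). This holds even with one rotor and however weak the damping is. The general result is Theorem 2.6. It applies to every product of a compact semisimple group and a vector group, and decides, for almost every rotor, whether the damping-added momenta are the only obstruction to control. These transfers are exact and arbitrarily fast, and they use unrestricted rotor speeds. For the controllable systems on semisimple groups, Theorem 2.9 shows that arbitrarily slow rotors still reach every configuration asymptotically. The examples show that the friction need not be external. For instance, at zero angular momentum, one wheel and a spherical tank full of viscous liquid can reorient a spacecraft arbitrarily if and only if the wheel is not parallel to a principal axis.

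The mechanism is as follows. If the rotor drives the hull through $n$ fast turns, friction leaves the system with momentum of order $n$. During a pause of order $n^{-2}$ the hull tilts by an angle of order $1/n$. Undoing the $n$ turns about the tilted axis then leaves a transverse impulse of order one. We make this rigorous with the saturation method of Jurdjevic and Kupka [11], and we obtain slow maneuvers from the semigroup argument of Jurdjevic and Sussmann [12]. The new ingredients are the impulse just described and a root-system argument showing that any anisotropy of the inertia on a simple factor spreads it to all directions of that factor. Local controllability tests for Lagrangian systems with isotropic damping were given in [8]. The results here are global and allow anisotropic damping.

## 2 Main Results

Throughout, $G=G_s\times\mathbb R^r$, where $G_s$ is a compact connected semisimple Lie group and either factor may be trivial. Every compact connected Lie group is covered by a group of this form. We write $x$ for the $\mathbb R^r$-component of $g\in G$ and identify $\mathbb R^r$ with the center $\mathfrak z$ of the Lie algebra $\mathfrak g$. An Ad-invariant inner product $\langle\cdot,\cdot\rangle$ identifies $\mathfrak g^*$ with $\mathfrak g$.

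A pair $(\xi,F)$ of $\mathfrak g$-valued functions on $M=G\times\mathfrak g$ denotes the vector field $\dot g=g\xi$, $\dot\mu=F$. When the components depend only on $\mu$,
$$[(\xi,F),(\eta,H)]=\big([\xi,\eta]+D\eta\,F-D\xi\,H,\ DH\,F-DF\,H\big).\tag{1}$$
The flow of a field $X$ is $e^{tX}$, and $\phi^*X$ is its pull-back by $\phi$. Limits of vector fields are locally uniform with all derivatives.

### 2.1 Equations of Motion and Damping-Added Momenta

Consider a system with configuration $g\in G$, body velocity $\xi=g^{-1}\dot g$ and rotor angles $y^1,\dots,y^m$. We assume the following.

- **A1)** The Lagrangian is a positive definite quadratic form with constant coefficients,
$$L=\tfrac12\langle I\xi,\xi\rangle+\sum_i\langle b_i,\xi\rangle\dot y^i+\tfrac12\sum_{i,j} m_{ij}\dot y^i\dot y^j,\qquad b_i\neq0 .$$
- **A2)** Each rotor is driven by a control torque, and no control acts on $g$.
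- **A3)** The variable $g$ is subject to the force $-K\xi$, where $K$ is constant, symmetric and positive definite.

The body momentum $\mu=I\xi+\sum b_i\dot y^i$ obeys the forced Euler–Poincaré equation $\dot\mu=[\mu,\xi]-K\xi$. Any smooth $y(t)$ is produced by the torques $\frac{d}{dt}\frac{\partial L}{\partial\dot y^i}$ evaluated along the resulting motion. We may therefore take $u_i=-\dot y^i$ as the controls. With $A=I^{-1}$, $a_i=Ab_i$ and $z=(g,\mu)$, the equations are
$$\dot z=f_0+\sum_i u_if_i,\qquad f_0=(A\mu,\,[\mu,A\mu]-KA\mu),\quad f_i=(a_i,\,[\mu,a_i]-Ka_i).\tag{2}$$
Since $\frac{d}{dt}|\mu|^2=-2\langle\mu,K\xi\rangle$, solutions exist for all time when $u$ is bounded.

We call the system **controllable in small time** on $N\subset M$ if the following holds. For all $z_0,z_1\in N$, $u^0,u^1\in\mathbb R^m$ and $T>0$, some smooth control of duration less than $T$, equal to $u^0$ near its start and to $u^1$ near its end, steers $z_0$ to $z_1$. Thus the configuration, the body velocity and the rotor speeds are all prescribed. As usual, the rotor angles are disregarded.

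Let $\mathfrak i$ be the sum of $\mathfrak z$ and of those simple ideals on which $I$ acts as a scalar, and put $\mathfrak j=\mathfrak i^\perp$. For $\zeta\in\mathfrak i$ the skew operator $\mathrm{ad}_\zeta$ commutes with $A$. Hence
$$[\mu,A\mu]\in\mathfrak j,\qquad B_v\mu:=[v,A\mu]+[\mu,Av]\in\mathfrak j\qquad(\mu,v\in\mathfrak g).\tag{3}$$
For a single rotor we write $a,b,u$ without indices and set
$$\mathfrak p=\{\zeta\in\mathfrak i:\ [a,\zeta]=0,\ K\zeta\in\mathfrak z\}.$$

**Lemma 2.1.** *For $m=1$ and $\zeta\in\mathfrak p$, the function $\langle\mu,\zeta\rangle+\langle x,K\zeta\rangle$ is a first integral of (2).*

*Proof.* By (3), every $\zeta\in\mathfrak i$ satisfies
$$\tfrac{d}{dt}\langle\mu,\zeta\rangle=u\langle\mu,[a,\zeta]\rangle-\langle\xi,K\zeta\rangle,\qquad \xi=A(\mu+ub).\tag{4}$$
For $\zeta\in\mathfrak p$ the right-hand side is $-\langle\dot x,K\zeta\rangle$. ∎

Following [5], we call these integrals the damping-added momenta. Their common level sets are connected. If $G=\mathbb R^r$, they are the components of $\mu+Kx$, and they force self-recovery. If $r=0$, then $\mathfrak p=0$ and the only level set is $M$.

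### 2.2 Instantaneous Vector Fields

The next two lemmas are a form of the saturation method [11]. They use only that the $f_i$ are analytic and that solutions exist for all time.

Let $\mathcal L(z)$ be the space of values at $z$ of the Lie algebra generated by $f_0,\dots,f_m$. By Nagano's theorem [1, Ch. 5], $M$ is partitioned into immersed submanifolds, the orbits, with tangent spaces $\mathcal L(z)$. Let $\mathcal A_T(z)$ be the set reached from $z$ in time at most $T$ by piecewise constant controls, and put $\mathcal R(z)=\bigcap_{T>0}\overline{\mathcal A_T(z)}$.

Let $\mathcal C$ be the set of smooth vector fields $X$ such that, for every $z$, we have $X(z)\in\mathcal L(z)$ and $e^{tX}z\in\mathcal R(z)$ for all $t\ge0$ at which the flow is defined. The fields in $\mathcal E=\mathcal C\cap(-\mathcal C)$ are called *instantaneous*.

**Lemma 2.2.**

1. *$f_1,\dots,f_m\in\mathcal E$, and $\mathcal C$ is a closed convex cone.*
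2. *$\mathcal E$ is closed under multiplication by smooth functions. If $X\in\mathcal E$ is complete, then $(e^{sX})^*\mathcal C\subset\mathcal C$ and $[X,\mathcal E]\subset\mathcal E$.*
3. *Let $X\in\mathcal E$ be complete, $Z_n\in\mathcal E$, $s_n\in\mathbb R$ and $0<\epsilon_n\to0$. If $\epsilon_n(e^{s_nX})^*f_0+Z_n$ converges, its limit lies in $\mathcal C$.*

*Proof.* By continuous dependence on initial data,
$$z'\in\overline{\mathcal A_T(z)},\quad z''\in\overline{\mathcal A_{T'}(z')}\quad\Longrightarrow\quad z''\in\overline{\mathcal A_{T+T'}(z)}.\tag{5}$$
The flow of a field tangent to the orbits preserves them. Hence all the operations in the lemma preserve the condition $X(z)\in\mathcal L(z)$.

1. For $i\ge1$ we have $e^{(t/n)(f_0\pm nf_i)}z\to e^{\pm tf_i}z$. Sums are handled by (5) and the formula $e^{t(X+Y)}z=\lim(e^{tX/n}e^{tY/n})^nz$. Limits are handled by the closedness of $\mathcal R(z)$.

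2. An integral curve of $\varphi X$ lies in an integral curve of $X$. For $\phi=e^{sX}$, the flow of $\phi^*Y$ is $\phi^{-1}e^{tY}\phi$, so (5) applies. Finally, $[X,Y]=\lim_{s\to0}(\phi^*Y-Y)/s$.

3. By (5) and the same product formula, the time-$t$ flow of the $n$-th field takes $z$ into $\overline{\mathcal A_T(z)}$ for every $T>t\epsilon_n$. Now let $n\to\infty$. ∎

**Lemma 2.3.** *Let $N$ be a connected closed submanifold to which all $f_i$ are tangent, and suppose that $\mathcal E$ spans $T_zN$ at every $z\in N$. Then the system is controllable in small time on $N$. Moreover, the control can be taken from a smooth finite-dimensional family of such controls whose end points cover a neighborhood of $z_1$ in $N$.*

*Proof.* Compositions of flows of instantaneous fields act transitively on $N$, so $N\subset\mathcal R(z_0)$. Also $\mathcal L(z)=T_zN$ on $N$. Put $d=\dim N$.

Apply Krener's construction [1, Ch. 8] to the time-reversed system. It gives $d$ constant controls with the following property. If $\Psi_\tau$ is the composition of their flows with durations $\tau=(\tau_1,\dots,\tau_d)$, then $\tau\mapsto\Psi_\tau^{-1}(z_1)$ is a local diffeomorphism into $N$ on a nonempty open subset of $(0,T/(3d))^d$. The image is open, so it contains a point $z'=\Psi_{\tau^*}^{-1}(z_1)$ of $\mathcal A_{T/3}(z_0)$. Differentiating $\Psi_\tau(\Psi_\tau^{-1}(z_1))=z_1$ shows that $\tau\mapsto\Psi_\tau(z')$ is a local diffeomorphism at $\tau^*$, with value $z_1$.

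Concatenate the control leading to $z'$ with these $d$ controls. Replace every jump, including the jumps from $u^0$ and to $u^1$, by a smooth transition of length $\delta$. As $\delta\to0$, the end point tends to $\Psi_\tau(z')$ uniformly for $\tau$ near $\tau^*$. By Brouwer's theorem, the end points cover a neighborhood of $z_1$ when $\delta$ is small. ∎

We now take $m=1$ and compute the impulse described in the introduction. Let $c$ be the orthogonal projection of $Ka$ onto $\ker\mathrm{ad}_a$. It is nonzero because $\langle c,a\rangle=\langle Ka,a\rangle>0$. Write
$$Ka=c+[\mu_*,a],\qquad w=[c,Ac],\qquad O_s=e^{-s\,\mathrm{ad}_a}.$$
The flow of $f_1$ is a screw motion in the momentum:
$$\phi_s(g,\mu)=\big(g\exp(sa),\ \mu_*+O_s(\mu-\mu_*)-sc\big).\tag{6}$$
We also have
$$f_0(\mu+sv)=f_0(\mu)+sY_v(\mu)+s^2(0,[v,Av]),\qquad Y_v:=(Av,\ B_v\mu-KAv).\tag{7}$$

**Lemma 2.4.** *If $\ker\mathrm{ad}_a$ is Abelian, then $(0,w)\in\mathcal E$ and $Y_c\in\mathcal E$.*

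*Proof.* Put $\mu_s=\mu_*+O_s(\mu-\mu_*)$, and let $O_s$ act on both components of a field. By (6) and (7),
$$\phi_s^*f_0=O_{-s}\big\{f_0(\mu_s)-sY_c(\mu_s)+s^2(0,w)\big\}.\tag{8}$$
Since the $O_s$ are orthogonal, there are $s_n\to+\infty$ with $O_{\pm s_n}\to\mathrm{id}$. Then $s_n^{-2}\phi_{s_n}^*f_0\to(0,w)$, so $(0,w)\in\mathcal C$.

The set $\Gamma=\{v:(0,v)\in\mathcal C\}$ is a closed convex cone, and it is invariant under all $O_s$ by Lemma 2.2. Since $c$ lies in the Abelian algebra $\ker\mathrm{ad}_a$, the vector $w$ is orthogonal to that algebra. Hence $s\mapsto O_sw$ has mean zero. If a linear form $\ell$ is nonnegative on $\Gamma$, then $\ell(O_sw)$ is a nonnegative trigonometric sum with mean zero, so it vanishes identically. By separation, $-w\in\Gamma$. Thus $(0,O_sw)\in\mathcal E$ for all $s$.

Finally, along $s=\pm s_n$, equation (8) gives
$$|s|^{-1}\big(\phi_s^*f_0-s^2(0,O_{-s}w)\big)\to\mp Y_c.\qquad∎$$

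### 2.3 Damping-Induced Controllability

We keep $m=1$ and consider two conditions on the rotor.

- **A4)** $\ker\mathrm{ad}_a$ is Abelian, and the smallest subspace $\mathfrak d$ that contains $w$ and is invariant under $\mathrm{ad}_a$ and $B_c$ equals $\mathfrak j$.
- **A5)** No nonzero subspace of $\mathfrak i\cap b^\perp$ is invariant under both $AK$ and $\mathrm{ad}_a$.

Condition A5) is void when $\mathfrak i=0$, and it is Kalman's rank condition when $G=\mathbb R^r$. Condition A4) restricts neither the inertia nor the damping, as we show first.

**Lemma 2.5.** *For every $I$ and $K$, condition A4) holds for all $b$ in an open subset of $\mathfrak g$ of full measure.*

*Proof.* We use standard facts on root systems [10]. Fix a maximal Abelian subalgebra $\mathfrak t$ and root vectors $e_\alpha\in\mathfrak g_{\mathbb C}$, so that $[h,e_\alpha]=\alpha(h)e_\alpha$ for $h\in\mathfrak t$. Let $\mathrm{pr}_\beta$ denote the coefficient of $e_\beta$. Let $W$ be the $G$-module spanned by the symmetric operators $A_g=\mathrm{Ad}_g^{-1}A\,\mathrm{Ad}_g$. On $W_{\mathbb C}\times\mathfrak t$ define the bilinear functions
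$$p_\beta(S,h)=\mathrm{pr}_\beta(Sh),\qquad q_{\beta\alpha}(S,h)=\mathrm{pr}_\beta\big([h,Se_\alpha]+[e_\alpha,Sh]\big).$$
Call a root $\beta$ *primary* if $p_\beta\not\equiv0$. Since $W$ is $G$-invariant, the Weyl group preserves the set of primary roots. It also preserves the set of pairs with $q_{\beta\alpha}\equiv0$.

*Claim. If $\mathfrak n\subset\mathfrak j$ is a simple ideal and $\beta$ is a non-primary root of $\mathfrak n$, then $q_{\beta\alpha}\not\equiv0$ for some primary root $\alpha$ of $\mathfrak n$.*

Suppose that this fails for one $\beta$. The roots of $\mathfrak n$ form at most two Weyl orbits. So either $\mathfrak n$ has no primary root, or its non-primary roots form one orbit. In both cases $q_{\beta\alpha}\equiv0$ for *all* non-primary $\beta$ and primary $\alpha$ of $\mathfrak n$. Until the end of the proof of the claim, all roots are roots of $\mathfrak n$.

Let $S\in W$ commute with $\mathrm{ad}\,\mathfrak t$. Then $S\mathfrak t\subset\mathfrak t$ and $Se_\alpha=\lambda_\alpha e_\alpha$ with $\lambda_\alpha=\lambda_{-\alpha}$ real. Put $\delta_\gamma=\gamma\circ S-\lambda_\gamma\gamma$. The operator $S_\gamma=[\mathrm{ad}_{e_\gamma},S]$ lies in $W_{\mathbb C}$ and satisfies
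$$S_\gamma h=-\delta_\gamma(h)e_\gamma,\qquad S_\gamma e_\alpha=(\lambda_\alpha-\lambda_{\alpha+\gamma})[e_\gamma,e_\alpha]\quad\text{if }\alpha+\gamma\text{ is a root}.$$
From $p_\beta(S_\beta,\cdot)=0$ we get $\delta_\beta=0$ for non-primary $\beta$.

Now let $\alpha$ be primary. A Weyl orbit spans the span of the roots of $\mathfrak n$, so some non-primary $\beta$ makes an acute angle with $\alpha$. Then $\gamma=\beta-\alpha$ is a root and $[e_\gamma,e_\alpha]\ne0$. The identity $q_{\beta\alpha}(S_\gamma,\cdot)=0$ reads
$$\delta_\gamma=(\lambda_\beta-\lambda_\alpha)\beta.\tag{9}$$
Since $\delta_\beta=0$, we also have
$$\delta_\alpha+\delta_\gamma=(\lambda_\beta-\lambda_\alpha)\alpha+(\lambda_\beta-\lambda_\gamma)\gamma.\tag{10}$$

If $\gamma$ is primary, we may exchange $\alpha$ and $\gamma$ in (9) to get $\delta_\alpha=(\lambda_\beta-\lambda_\gamma)\beta$. Inserting both relations in (10) and comparing the coefficients of $\alpha$ and $\gamma$ gives $\lambda_\alpha=\lambda_\beta=\lambda_\gamma$. If $\gamma$ is not primary, then $\delta_\gamma=0$, so (9) gives $\lambda_\alpha=\lambda_\beta$. Applying (9) to $(\gamma,-\alpha)$ in place of $(\beta,\alpha)$ gives $\lambda_\alpha=\lambda_\gamma$. In both cases (9) and (10) yield $\delta_\alpha=0$.

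Thus every root $\alpha$ of $\mathfrak n$ is an eigenvector of the symmetric operator $S|_{\mathfrak t}$, acting on linear forms, with eigenvalue $\lambda_\alpha$. Non-orthogonal roots have equal eigenvalues, and the root system is irreducible. Hence $S$ is scalar on $\mathfrak n$.

Let $W_0\subset W$ be the submodule of operators that are scalar on $\mathfrak n$. We have shown that $W/W_0$ has no nonzero vector of weight zero. Its weights lie in the root lattice, and every irreducible module with highest weight in the root lattice has zero as a weight [10, §21]. Therefore $W=W_0$. So $A$ is scalar on $\mathfrak n$, contrary to $\mathfrak n\subset\mathfrak j$. This proves the claim, and shows in particular that each simple ideal in $\mathfrak j$ has a primary root.

Now write $a=\mathrm{Ad}_gh$ with $h\in\mathfrak t$, and conjugate the data $(A,K,a)$ to $(A_g,K_g,h)$. For regular $h$, the vector $c$ becomes the projection $c(g,h)$ of $K_gh$ onto $\mathfrak t$. For each $g$ this projection defines a linear automorphism $h\mapsto c(g,h)$ of $\mathfrak t$, since $K_g$ is positive definite. Hence none of the following analytic functions on the connected manifold $G\times\mathfrak t$ vanishes identically:

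- $\alpha(h)$, $\alpha(c)$ and $(\alpha-\beta)(h)$, for roots $\alpha\neq\beta$;
- $p_\alpha(A_g,c)$, for primary $\alpha$;
- $q_{\beta\alpha}(A_g,c)$, for the pairs provided by the claim.

Take a point where all of them are nonzero. Being invariant under $\mathrm{ad}_h$, the space $\mathfrak d_{\mathbb C}$ is a sum of root spaces and a subspace of $\mathfrak t_{\mathbb C}$. It contains $e_\alpha$ for primary $\alpha$, because $\mathrm{pr}_\alpha w=\alpha(c)p_\alpha(A_g,c)$. It contains the other root vectors of $\mathfrak j$, because $\mathrm{pr}_\beta(B_ce_\alpha)=q_{\beta\alpha}(A_g,c)$. For primary $\alpha$, the $\mathfrak t_{\mathbb C}$-component of $B_ce_{-\alpha}$ is $p_\alpha(A_g,c)[e_{-\alpha},e_\alpha]$. These vectors span $(\mathfrak t\cap\mathfrak j)_{\mathbb C}$. Together with (3), this gives $\mathfrak d=\mathfrak j$.

The points just considered form an open set of full measure. The map $(g,h)\mapsto I\,\mathrm{Ad}_gh$ is onto and is a submersion where $h$ is regular. The non-regular elements of $\mathfrak g$ form a null set. The lemma follows. ∎

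We come to the main theorem.

**Theorem 2.6 (Damping-Induced Controllability).** *Assume A1)–A3) with one rotor. Let $b$ satisfy A4), as almost every $b$ does. Then the following are equivalent:*

1. *A5) holds.*
2. *The system is controllable in small time on every level set of the damping-added momenta.*
3. *Every point of the level set through $(e,0)$ can be reached from $(e,0)$.*

*Proof.* Clearly 2 implies 3. Suppose that a subspace $\mathfrak u$ violates A5). By (4), the projection of $\mu$ onto $\mathfrak u$ obeys a homogeneous linear equation, so it vanishes on all motions from $(e,0)$. But the level set through $(e,0)$ contains a point with $\mu=-K\eta$ for every $\eta\in\mathfrak g$: take $x$ to be the central component of $\eta$. Hence 3 implies 1.

Now assume A5). Let $\mathcal K\subset\mathfrak g\times\mathfrak g$ be the space of constant pairs that belong to $\mathcal E$. By (1), constant pairs satisfy
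$$[f_1,(\xi,v)]=([a,\xi],[a,v]),\quad[(0,v),Y_c]=(0,B_cv),\quad[(\xi,v),(\eta,v')]=([\xi,\eta],0).\tag{11}$$

*Step 1.* Lemma 2.4, A4) and (11) give $0\times\mathfrak j\subset\mathcal K$. By Lemma 2.2, every field $(0,F)$ with $F$ smooth and $\mathfrak j$-valued lies in $\mathcal E$. By (3), therefore, $Y_v\in\mathcal E$ if and only if $(Av,-KAv)\in\mathcal K$.

*Step 2.* Let $\mathfrak v=\{v:Y_v\in\mathcal E\}$, which contains $c$. Let $\mathfrak w$ be the projection of $\mathcal K$ onto the second factor. Step 1 gives $KA\mathfrak v\subset\mathfrak w$.

Conversely, take $(\xi,v)\in\mathcal K$, with flow $\psi_s(g,\mu)=(g\exp(s\xi),\mu+sv)$. Along sequences $s\to\pm\infty$ on which $\mathrm{Ad}_{\exp(s\xi)}\to\mathrm{id}$, equation (7) gives
$$|s|^{-1}\big(\psi_s^*f_0-s^2(0,[v,Av])\big)\to\pm Y_v.$$
Hence $\mathfrak w\subset\mathfrak v$. Comparing dimensions, $\mathfrak v=\mathfrak w=KA\mathfrak v$. This space contains $\mathfrak j$ and, by (11), is invariant under $\mathrm{ad}_a$. So $\mathfrak u=\mathfrak v^\perp$ lies in $\mathfrak i\cap c^\perp$ and is invariant under $AK$ and $\mathrm{ad}_a$.

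*Step 3.* We show that $\mathfrak u\perp b$. Let $a'$ be the projection of $a$ onto $\mathfrak u$ that is orthogonal for $\langle I\cdot,\cdot\rangle$. Let $\zeta$ be the component of $a$ in $\mathfrak i$. The operator $\mathrm{ad}_\zeta$ is skew for $\langle I\cdot,\cdot\rangle$ and agrees with $\mathrm{ad}_a$ on $\mathfrak u$, so it commutes with this projection. It annihilates $a$, and hence $[a,a']=0$. Consequently,
$$\langle Ka,a'\rangle=\langle c,a'\rangle=0,\qquad\langle K(a-a'),a'\rangle=\langle I(a-a'),AKa'\rangle=0.$$
Thus $\langle Ka',a'\rangle=0$ and $a'=0$. This says that $\mathfrak u$ is orthogonal to $Ia=b$. By A5), $\mathfrak u=0$.

*Step 4.* We now know that $(\xi,-K\xi)\in\mathcal K$ for all $\xi$. By (11), $[\mathfrak g,\mathfrak g]\times0\subset\mathcal K$. So every element of $\mathcal K^\perp$ has the form $(K\zeta,\zeta)$ with $K\zeta\in\mathfrak z$ and $\zeta\in\mathfrak i$. Since $\mathcal K^\perp$ is invariant under $\mathrm{ad}_a\times\mathrm{ad}_a$, it also contains $(0,[a,\zeta])$. This pair must have the same form, so $[a,\zeta]=0$ and $\zeta\in\mathfrak p$.

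Hence $\mathcal K$ contains the tangent spaces of the level sets, and Lemma 2.3 gives statement 2. ∎

In particular, let $G$ be compact and simple, and let $I$ not be a multiple of the identity. Then for every $K$, almost every single rotor controls all of $G\times\mathfrak g$. This conclusion survives additional forces.

**Corollary 2.7.** *Assume A1)–A4) with one rotor and $\mathfrak i=0$. Then the system is controllable in small time on $M$. It remains so if a field $(\eta(g),\,H(g)\mu+\tau(g))$ is added to $f_0$, where the vectors $\eta,\tau$ and the matrix $H$ are analytic in $g$.*

*Proof.* It suffices to prove the second assertion. The group $G$ is compact, so solutions still exist for all time. In the proof of Lemma 2.4 choose $s_n$ with $\exp(s_na)\to e$. The added field contributes $-s\,(0,O_{-s}H(g\exp(sa))c)+O(1)$ to (8). That proof therefore puts $(0,w)$ and $Y_c+(0,H(g)c)$ in $\mathcal E$.

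The field $(0,H(g)c)$ commutes with every constant $(0,v)$, so Step 1 again gives $0\times\mathfrak g\subset\mathcal K$. The limit in Step 2, with $\xi=0$, gives $Y_v+(0,H(g)v)\in\mathcal E$ for all $v$. The first components $Av$ span $\mathfrak g$, and Lemma 2.3 applies. ∎

### 2.4 Spacecraft with Internal Rotors: A Special Case

Let $G=SO(3)$ and $\mathfrak g=(\mathbb R^3,\times)$. Then $I$ is the locked inertia tensor, and $b_i$ points along the axis of the $i$-th rotor. Here no exceptional set of rotors has to be left out.

**Theorem 2.8 (Self-Recovery or Controllability).** *For a spacecraft satisfying A1)–A3) with $m\ge1$ rotors, the following alternative holds.*

1. *If all $b_i$ are parallel to one common eigenvector of $I$ and $K$, then every motion from rest is a rotation about that axis, and $g(t)\to g(0)$ whenever $\dot y(t)\to0$.*
2. *In every other case the spacecraft is controllable in small time on $SO(3)\times\mathbb R^3$.*

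*Proof.* In the first case $\mu$ and $\xi$ stay on the common axis. Let $J$ and $k$ be the eigenvalues of $I$ and $K$ there, and let $\theta$ be the angle turned. Regarding the $b_i$ as scalars along the axis, we have $J\dot\theta+k\theta=-\sum b_i\dot y^i$. Hence $\theta\to0$, as in [4].

In the remaining cases we show that $\mathcal E$ spans every tangent space of $M$, so that Lemma 2.3 applies.

*Case (a): two axes, say $b_1$ and $b_2$, are not parallel.* The fields $(\xi,\mu\times\xi+v)$ form a copy of $\mathfrak{se}(3)$. The subalgebra generated by $f_1,f_2$ projects onto $\mathfrak{so}(3)$, so the kernel of this projection is $0$ or $\mathbb R^3$. If it were $0$, the second components would generate an affine action of the compact group $SU(2)$ on $\mathbb R^3$, and so would have a common zero. This is impossible, because $\langle\mu\times a_1-Ka_1,a_1\rangle<0$. Hence $\mathcal E$ contains all of $\mathfrak{se}(3)$.

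If all axes are parallel, it suffices to use one rotor. We rescale $u$ so that $|a|=1$. Then $c=\kappa a$ with $\kappa=\langle Ka,a\rangle$, and we may take $\mu_*=a\times Ka$.

*Case (b): $a$ is not an eigenvector of $A$.* Then $\mathfrak i=0$ and $w\ne0$. The vectors $w$ and $a\times w$ span $a^\perp$, and $\langle a,B_cw\rangle=-|w|^2/\kappa\ne0$. So A4) holds, and the proof of Theorem 2.6 gives $\mathcal K=\mathfrak g\times\mathfrak g$.

*Case (c): $Aa=\alpha a$ and $\mu_*\ne0$.* By Lemma 2.4, the field
$$Z=Y_a-\alpha f_1=(0,\ a\times A\mu)$$
is instantaneous. By (6), $Z-\phi_\pi^*Z=(0,2a\times A\mu_*)$. This is nonzero, since $A$ preserves $a^\perp$. By (11), $(0,v)\in\mathcal E$ for all $v\perp a$.

Let $v_1,v_2$ be an orthonormal basis of $a^\perp$ with $Av_j=\alpha_jv_j$. The quadratic term in (7) vanishes for $v=v_j$, so $Y_{v_j}\in\mathcal E$ by Lemma 2.2.

If $\alpha_1\ne\alpha_2$, then $[(0,v_2),Y_{v_1}]=(0,(\alpha_2-\alpha_1)v_1\times v_2)$ gives $(0,a)\in\mathcal E$. The fields $f_1,Y_{v_1},Y_{v_2}$ supply the remaining three directions.

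If $\alpha_1=\alpha_2$, then $B_{v_j}\mu\perp a$ for all $\mu$, so $(v_j,-Kv_j)\in\mathcal E$. Brackets of these two fields give $(\xi,0)\in\mathcal E$ for all $\xi$. The sixth direction is supplied by $f_1$, whose second component has inner product $-\kappa$ with $a$. ∎

The first alternative also shows that A4) cannot simply be omitted from Theorem 2.6.

### 2.5 Choice of Slow Controls

The controls constructed so far are large. Self-recovery, however, concerns the limit $t\to\infty$, and in that sense every configuration can be reached with small ones.

**Theorem 2.9 (Reorientation by Slow Rotors).** *Consider either a one-rotor system with $r=0$ satisfying A1)–A5), or a spacecraft in the second alternative of Theorem 2.8. Let an initial state, a target $g_1\in G$, an integer $k\ge0$ and $\epsilon>0$ be given. Then there is a smooth control with compact support in $(0,\infty)$ and $\|u\|_{C^k}<\epsilon$ such that $(g(t),\mu(t))\to(g_1,0)$.*

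*Proof.* Call controls with this support and bound *slow*. A concatenation of slow controls is slow. For $u=0$ we have $\frac{d}{dt}\langle\mu,A\mu\rangle=-2\langle K\xi,\xi\rangle$, so $\mu$ decays exponentially. By left invariance, the free motion from $(g,\mu)$ tends to a point $(g\Phi(\mu),0)$.

Both classes of systems satisfy the hypothesis of Lemma 2.3 with $N=M$. Apply it with $z_0=(e,0)$, $u^0=u^1=0$ and $T=1$. Since $z_0$ is an equilibrium, we can delay the controls of the resulting family so that they all end at time $1$. By Sard's theorem the end-point map of the family has a regular point. So, with $d=\dim M$, there are smooth $u^*,v_1,\dots,v_d$ supported in $(0,1)$ such that
$$\sigma\mapsto z\Big(1;\ \lambda u^*+\sum_j\sigma_jv_j\Big)$$
has rank $d$ at $\sigma=0$ when $\lambda=1$. Its Jacobian determinant in a left-invariant frame is analytic in $\lambda\in\mathbb R$. It is therefore nonzero for some $\lambda$ so small that $\lambda u^*$ is slow.

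By the implicit function theorem, there are $\delta>0$, $\bar\mu\in\mathfrak g$ and a nonempty open set $U_0\subset G$ such that slow controls steer each $(e,\mu)$ with $|\mu|<\delta$ to each point of $U_0\times\{\bar\mu\}$. Put $U=U_0\Phi(\bar\mu)$. Then
$$\text{from }(g,\mu)\text{ with }|\mu|<\delta,\text{ every point of }gU\times\{0\}\text{ is the limit of a slow motion.}\tag{12}$$

Let $S$ be the set of $g$ such that completed slow controls bring $(e,0)$ arbitrarily close to $(g,0)$. It is closed. By left invariance and continuous dependence on initial data, it is a semigroup. In a compact group $g^{-1}$ is a limit of positive powers of $g$, so $S$ is a subgroup. It contains the open set $U$, and hence $S=G$.

From the given initial state, first wait until the state is close to its free limit. Since $S=G$, a slow control then leads into the open set $g_1U^{-1}\times\{|\mu|<\delta\}$. Now apply (12). ∎

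## 3 Examples

A spacecraft in vacuum feels no external viscous torque. The following two examples show that internal friction can replace it. In both there is one wheel with axis $b$, the attitude is $R\in SO(3)$, and we scale $u$ so that $a=Ab$ is a unit vector. We write $\hat\xi$ for the matrix of $\xi\times\cdot$.

### 3.1 Spacecraft with One Wheel and a Spherical Damper

Let the hull contain a homogeneous ball with moment of inertia $J$, coupled to it by a viscous film. The free motion of this system is studied in [2]. Let $\omega$ be the absolute angular velocity of the ball in hull coordinates. Let $I$ be the locked inertia without the ball's own moment $J$, and let $\Pi$ be the conserved spatial angular momentum. Then, with $k>0$,
$$I\xi+b\dot y+J\omega=R^T\Pi,\qquad J\dot\omega=J\omega\times\xi-k(\omega-\xi).$$

**Corollary 3.1.** *For each value of $\Pi$, this system is controllable in small time in the variables $(R,\omega)$ if and only if $b$ is not an eigenvector of $I$.*

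*Proof.* Put $\mu=-J\omega$ and $\eta(R)=AR^T\Pi$. The equations become (2) with $K=k\,\mathrm{id}$ and with the field
$$\big(\eta,\ \mu\times\eta-k\eta-(k/J)\mu\big)$$
added to $f_0$. If $b$ is not an eigenvector, then $\mathfrak i=0$ and A4) holds by Case (b) above, so Corollary 2.7 applies. If $b$ is an eigenvector, the states with $\omega$ and $R^T\Pi$ both in $\mathbb Rb$ form a nonempty proper invariant set. ∎

### 3.2 Spacecraft with One Wheel and a Liquid-Filled Tank

Let the hull contain a smooth bounded cavity $\mathcal D$, completely filled with an incompressible liquid of unit density and viscosity $\nu>0$. In this subsection $x$ is the position relative to the center of mass, and $I$ includes the liquid, regarded as frozen. Let $v$ be the velocity of the liquid relative to the hull, and put $\ell(v)=\int_{\mathcal D}x\times v\,dx$. At zero total angular momentum the equations are
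$$\begin{gathered}\partial_tv+v\cdot\nabla v+2\xi\times v+\dot\xi\times x=\nu\Delta v-\nabla p,\qquad\operatorname{div}v=0,\qquad v|_{\partial\mathcal D}=0,\\ \xi=ua-A\ell(v),\qquad\dot R=R\hat\xi.\end{gathered}\tag{13}$$

Let $V$ be the space of divergence-free fields in $H_0^1(\mathcal D)$, and let $(\cdot,\cdot)$ be the $L^2$ product. For $\zeta\in\mathbb R^3$, let $\psi_\zeta\in V$ solve the Stokes problem
$$\nu(\nabla\psi_\zeta,\nabla\psi)=\zeta\cdot\ell(\psi)\qquad(\psi\in V).$$
Then $P\zeta=\ell(\psi_\zeta)$ defines a symmetric positive definite matrix. Up to a scalar factor, it is the cavity tensor of Chernousko [7].

**Theorem 3.2.** *Suppose that $b$ is not an eigenvector of $PI^{-1}$. For every $R_1\in SO(3)$, $k\ge1$ and $\epsilon>0$, there is a smooth compactly supported $u$ with $\|u\|_{C^k}<\epsilon$ such that the strong solution of (13) starting from rest at the identity is global, $v(t)\to0$ in $H^1$, and $R(t)\to R_1$.*

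*For a spherical tank, this conclusion holds if and only if $b$ is not an eigenvector of $I$.*

*Proof. Step 1: small solutions.* Put $(v,\psi)_*=(v,\psi)-A\ell(v)\cdot\ell(\psi)$. The solid parts have positive definite inertia, so there is $\rho<1$ with $\zeta\cdot\ell(v)\le\rho\|v\|(\zeta\cdot I\zeta)^{1/2}$ for all $\zeta$. Taking $\zeta=A\ell(v)$ shows that $(\cdot,\cdot)_*$ is equivalent to the $L^2$ product. The weak form of (13) is
$$(\partial_tv,\psi)_*+\nu(\nabla v,\nabla\psi)+(v\cdot\nabla v+2\xi\times v,\psi)=-\dot u\;a\cdot\ell(\psi).\tag{14}$$

The operator $\mathsf S$ defined by the viscous form and $(\cdot,\cdot)_*$ is the Stokes operator followed by a bounded isomorphism. So $\|\mathsf Sv\|$ is equivalent to $\|v\|_{H^2}$. Test (14) with $\mathsf Sv$ and use $\|v\cdot\nabla v\|\le C\|\nabla v\|^{3/2}\|v\|_{H^2}^{1/2}$. For $E=\|\nabla v\|^2$ this gives
$$\dot E+c_0\|v\|_{H^2}^2\le C(E^3+E^2+u^2E+\dot u^2).$$
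The Galerkin method now applies as for the Navier–Stokes equations in a fixed domain [19, Ch. III]. If $E(0)$ and $\|u\|_{C^1}$ are small, there is a unique global strong solution, and
$$\dot E+c_1E\le C\dot u^2,\qquad c_1>0.\tag{15}$$
On bounded time intervals the solution depends continuously, in $L^2$, on $v(0)$ and on $u\in C^1$.

*Step 2: spinning up tilts the axis.* Fix a smooth monotone $\chi$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$. Take $u=\sigma\chi$ with $\sigma>0$ small, $v(0)=0$ and $R(0)=\mathrm{id}$. By (15), $\|v(t)\|_{H^1}\le C\sigma e^{-c_1t/2}$. Put $\psi=\psi_\zeta$ in (14) and integrate over $(0,\infty)$. The first term contributes zero and the third contributes $O(\sigma^2)$. Hence
$$\int_0^\infty\ell(v)\,dt=-\sigma Pa+O(\sigma^2).$$

Let $\theta(t)=\int_0^tu$. The rotation $R(t)e^{-\theta(t)\hat a}$ has body angular velocity $-e^{\theta\hat a}A\ell(v)$, so it tends to a limit $R_\sigma^+$. Since $0\le\theta\le\sigma t$ and $v$ decays exponentially,
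$$n_\sigma:=R_\sigma^+a=a+\sigma\,(APa)\times a+O(\sigma^2).$$
The hypothesis says that $(APa)\times a\ne0$. We can therefore fix two arbitrarily small values of $\sigma$ whose axes $n_\sigma$ are not parallel.

Similarly, the spin-down $u=\sigma(1-\chi)$ with $v(0)=0$ and $R(0)=\mathrm{id}$ has a limit attitude $R_\sigma^-$. Define
$$\Psi_\sigma(\vartheta)=R_\sigma^+e^{\vartheta\hat a}R_\sigma^-=e^{\vartheta\hat n_\sigma}R_\sigma^+R_\sigma^-.$$

*Step 3: products.* Consider the maps
$$(\vartheta_1,\dots,\vartheta_q)\mapsto\Psi_{\sigma_1}(\vartheta_1)\cdots\Psi_{\sigma_q}(\vartheta_q),\tag{16}$$
where $q\ge1$ and each $\sigma_j$ is one of the two fixed values. Let $U$ be the set of values that they take at points where they are submersions. It is an open semigroup.

For $q=3$, the map (16) has the form $e^{\vartheta_1\hat m_1}e^{\vartheta_2\hat m_2}e^{\vartheta_3\hat m_3}R_0$. Each $m_j$ is the image of $n_{\sigma_j}$ under a rotation that depends only on the earlier $\sigma$'s. So we can arrange that consecutive axes are not parallel. Then $m_1$, $m_2$ and $e^{\vartheta_2\hat m_2}m_3$ are independent for some $\vartheta_2$, and the map is a submersion there. Thus $U\ne\emptyset$.

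As in Theorem 2.9, $\overline U=SO(3)$. Hence $R_1U^{-1}$ meets $U$, and $R_1\in UU\subset U$. Fix a map (16) and a point $\vartheta^*$ at which it is a submersion with value $R_1$.

*Step 4: realization.* For $\vartheta$ near $\vartheta^*$ and a large integer $l$, apply $q$ pulses in succession. In the $j$-th pulse, spin up to $\sigma_j$ and hold this speed until the integral of $u$ since the start of the pulse equals $\vartheta_j+2\pi l$. Then spin down and wait for a time $l$. This control satisfies $\|u\|_{C^k}<\epsilon$ if the two values of $\sigma$ were chosen small enough.

By (15), the value of $v$ at the start of each ramp tends to zero as $l\to\infty$. Compare the motion from one ramp to the next, or after the last ramp, with the corresponding solution of Step 2. By continuous dependence on bounded intervals and the exponential decay (15), the two angular velocities differ by $o(1)$ in $L^1$. The distance between the two attitude increments is bounded by this $L^1$ norm.

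Therefore the limit attitude converges to (16) as $l\to\infty$, uniformly near $\vartheta^*$. For the same reasons it is continuous in $\vartheta$ for fixed $l$. Apply Brouwer's theorem on a three-dimensional slice through $\vartheta^*$ on which (16) is a local diffeomorphism. For large $l$, some $\vartheta$ gives the limit attitude $R_1$ exactly.

*Step 5: the spherical tank.* Since $\int_{\mathcal D}\psi\,dx=0$ for $\psi\in V$, we may measure $x$ from the center of the tank in (14). By symmetry $P$ is scalar, so the hypothesis says that $b$ is not an eigenvector of $I$. If $b$ is an eigenvector, the half-turn about $b$ commutes with $A$ and maps solutions of (14) to solutions. By uniqueness it fixes the strong solution from rest. Then $\ell(v)$ and $\xi$ are parallel to $b$, and the hull only turns about $b$. ∎

## 4 Conclusion and Future Work

For rotor systems with constant inertia and damping on $G_s\times\mathbb R^r$, we have determined, for almost every single rotor, when the damping-added momenta are the only obstruction to global controllability. On a vector group these momenta produce self-recovery. On a compact simple group they are absent, and any anisotropy of the inertia lets almost every rotor control the entire state. For the damped spacecraft, self-recovery occurs only when the problem reduces to one cyclic variable. Passive internal friction also lets a single wheel reach every attitude, under the conditions of Section 3.

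Configuration-dependent damping and noncompact groups such as $SE(3)$ remain to be treated. For non-spherical tanks we have proved only a sufficient condition. It would also be useful to estimate the duration of the slow maneuvers, which the semigroup argument does not provide.
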